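# A Short Proof of the Corrected Lamperti–Suppes Theorem on Chains of Infinite Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Our aim is to give a short proof of the ergodic theorem of Lamperti and Suppes [8] for chains of infinite order, and of its application to linear learning models. In these chains the next state may depend on the whole past. The influence of the remote past is assumed to be summably small in the number of intervening visits to one distinguished state, and that state satisfies a positivity condition. The conclusion is that probabilities and moments converge to limits which do not depend on the initial history. The theorem extends one of Doeblin and Fortet [4].

The statement requires care. As printed in [8], it is false when the positivity condition involves more than one step. This was noticed by Iosifescu, and the authors strengthened their hypothesis in [9]. The defect also affects the learning theorems of [8]; counterexamples are included in Sections 2 and 4. We keep the original hypotheses and add one condition, (C) below. It is automatic in the one-step case, and it follows from the hypothesis of [9]. Under the original hypotheses it is also necessary for the uniform convergence of joint probabilities asserted in [8]. Thus we prove the corrected theorem in full, and the original assertion about joint probabilities in every case where it is true.

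The earlier proofs known to us are of two kinds. Those of the first kind establish a continuity estimate for the $n$-step probabilities, uniform in $n$, and then use positivity in a separate limiting argument. This is the plan of [8], and in various settings that of Iosifescu and Grigorescu [7], Norman [10] and Walters [12]. Those of the second kind construct a coupling or a regeneration scheme, as in Harris [6], Berbee [1] and Stenflo [11]. A particularly direct example, and the closest to our conclusions, is due to Bressaud, Fernández and Galves [2]. They measure memory by length, dominate a maximal coupling by an auxiliary Markov chain, and obtain a summable rate of convergence from a renewal equation.

The proof given here needs no continuity estimate uniform in $n$, no auxiliary process and no renewal theory. We add two inequalities, each concerning a fixed number of steps, and the result telescopes. The summable rate comes out at the same time. In the one-step case a single inequality is enough.

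The inequalities themselves have familiar sources. Lemma 2.1 is the recursion [8, (2.7)], written for blocks and with its error term multiplied by the oscillation of the function. That factor lets us absorb the error instead of iterating the recursion. Lemma 2.2 is the classical estimate of Markov and Doeblin. Combining two inequalities with a suitable weight is in the spirit of Hairer and Mattingly's proof [5] of Harris' theorem for Markov chains. Our contribution is the telescoping argument, which we have not found in the literature on these chains.

Section 2 contains the general theory and uses no outside result. Section 3 describes the learning models, and Section 4 treats them for any number of subjects at once. Statements from [8] are numbered as in the technical report.

## 2. Convergence of Chains of Infinite Order.

Let $I$ be a finite set of *states*. A *word* $u$ is a finite sequence of states, the most recent written first, and $|u|$ is its length. Let $X$ be a nonempty set of *histories*, and suppose that each $i\in I$ gives a map $x\mapsto i+x$ of $X$ into itself. Applying these maps in turn, oldest state first, defines $u+x$ for every word $u$. In [8], $X$ is the set of all words and $+$ is concatenation; the extra freedom will be convenient in Section 3.

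We are given transition probabilities $p_i(x)\ge 0$ with $\sum_i p_i(x)=1$. The probability $p_u(x)$ of a word is defined by $p_{i+u}(x)=p_i(u+x)\,p_u(x)$, the empty word having probability 1. For a bounded function $g$ on $X$ put $Tg(x)=\sum_i p_i(x)g(i+x)$, so that

$$T^rg(x)=\sum_{|u|=r}p_u(x)\,g(u+x). \tag{2.1}$$

The higher transition probabilities are $p_w^{(n)}=T^{n-1}p_w$. Thus $p_w^{(n)}(x)$ is the total weight $p_u(x)$ of the words $u=w+u'$ with $|u'|=n-1$.

Fix a state $j_0$. Write $x\sim_m y$ if $x=w+x'$ and $y=w+y'$ for some word $w$ containing $j_0$ at least $m$ times, and define

$$V_m(g)=\sup_{x\sim_m y}|g(x)-g(y)|.$$

These numbers are nonincreasing in $m$, and $V_0(g)=\sup g-\inf g$. Our hypotheses are the following.

**(A)** $\sum_m V_m(p_i)<\infty$ for every $i\in I$.

**(B)** There are $n_0\ge1$ and $\delta>0$ such that $p_{j_0}^{(n_0)}(x)\ge\delta$ for all $x$.

**(C)** For each $M\ge1$ there are a word $w$ containing $j_0$ at least $M$ times, an integer $n_1\ge1$ and a number $c>0$ such that $p_w^{(n_1)}(x)\ge c$ for all $x$.

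Conditions (A) and (B) are (2.5) and (2.3) of [8]. The corrected hypothesis of [9] is the special case of (C) in which $w$ is a run of $M$ copies of $j_0$ and $n_1=n_0$ for every $M$; taking $M=1$ gives (B). When $n_0=1$, (B) implies (C), with such a run and $c=\delta^M$.

Let $\mathcal S$ be the class of bounded functions $g$ with $\sum_m V_m(g)<\infty$. It is a linear space, and it is closed under products and under $g\mapsto g(i+\cdot)$, because

$$V_m(fg)\le \sup|f|\,V_m(g)+\sup|g|\,V_m(f),\qquad V_m\big(g(i+\cdot)\big)\le V_m(g).$$

Under (A), therefore, every $p_u$ belongs to $\mathcal S$, and $T$ maps $\mathcal S$ into itself. In particular the numbers

$$\gamma_m=\sum_{|u|=n_0}V_m(p_u)$$

have a finite sum.

**Lemma 2.1.** *Assume* (B). *For bounded $g$ and $m\ge0$,*

$$\delta\,[V_m(g)-V_{m+1}(g)]\le V_m(g)-V_m(T^{n_0}g)+\gamma_mV_0(g). \tag{2.2}$$

*Proof.* After adding a constant we may suppose $0\le g\le V_0(g)$. Let $x\sim_m y$. With $u$ running over the words of length $n_0$,

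$$T^{n_0}g(x)-T^{n_0}g(y)=\sum_u p_u(x)\,[g(u+x)-g(u+y)]+\sum_u[p_u(x)-p_u(y)]\,g(u+y).$$

Each bracket in the first sum is at most $V_m(g)$. It is at most $V_{m+1}(g)$ if $u$ contains $j_0$, and by (B) such words have total weight at least $\delta$. So the first sum is at most $V_m(g)-\delta[V_m(g)-V_{m+1}(g)]$. The second is at most $\gamma_mV_0(g)$. Take the supremum over $x\sim_m y$. ∎

**Lemma 2.2.** *Let $M,w,n_1,c$ be as in* (C), *and put $\ell=n_1-1+|w|$. For bounded $g$,*

$$c\,[V_0(g)-V_M(g)]\le V_0(g)-V_0(T^\ell g). \tag{2.3}$$

*Proof.* Let $a$ and $b$ be the infimum and supremum of $g(w+x)$ over $x\in X$, so that $b-a\le V_M(g)$. In (2.1) with $r=\ell$, the words $w+u'$ have total weight at least $c$. Hence

$$ca+(1-c)\inf g\le T^\ell g\le cb+(1-c)\sup g,$$

and $V_0(T^\ell g)\le cV_M(g)+(1-c)V_0(g)$. ∎

We come to the main theorem.

**Theorem 2.1.** *Assume* (A), (B) *and* (C). *For every $f\in\mathcal S$ there is a constant $\pi(f)$ such that*

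$$\sum_{n=0}^\infty\ \sup_x|T^nf(x)-\pi(f)|<\infty .$$

*In particular $T^nf\to\pi(f)$ uniformly.*

*Proof.* Choose $M\ge1$ with $\sum_{m\ge M}\gamma_m\le\delta/2$, and for $g\in\mathcal S$ put $\Phi(g)=\sum_{m\ge M}V_m(g)$. Summing (2.2) over $m\ge M$ gives

$$\delta V_M(g)\le\Phi(g)-\Phi(T^{n_0}g)+\frac\delta2V_0(g).$$

Add $\delta/c$ times (2.3). The terms in $V_M(g)$ cancel, leaving

$$\frac\delta2V_0(g)\le\big[\Phi(g)-\Phi(T^{n_0}g)\big]+\frac\delta c\big[V_0(g)-V_0(T^\ell g)\big]. \tag{2.4}$$

Put $g=T^nf$ and sum over $n$. Both brackets telescope, and since $\Phi$ and $V_0$ are nonnegative,

$$\frac\delta2\sum_{n=0}^\infty V_0(T^nf)\le\sum_{n<n_0}\Phi(T^nf)+\frac\delta c\sum_{n<\ell}V_0(T^nf)<\infty .$$

Because $T$ takes averages, the intervals $[\inf T^nf,\ \sup T^nf]$ are nested. We have just shown that their lengths are summable. Let $\pi(f)$ be their common point. ∎

The four limit theorems of [8, Section 2] are special cases. The moments considered there are

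$$\alpha^{\nu_1\dots\nu_k}_{j_1\dots j_k}(n,x)=\sum_{|u|=n}p_u(x)\,p_{j_1}^{\nu_1}(u+x)\cdots p_{j_k}^{\nu_k}(u+x),$$

where the $\nu$'s are nonnegative integer exponents.

**Theorem 2.2.** *Assume* (A), (B) *and* (C). *As $n\to\infty$, the probabilities $p_i^{(n)}(x)$, the joint probabilities $p_u^{(n)}(x)$ and all these moments converge, uniformly in $x$, to limits independent of $x$. The limits $\pi_u$ of the $p_u^{(n)}$ satisfy $\sum_{|u|=r}\pi_u=1$ for each $r$.*

*Proof.* Apply Theorem 2.1 to $f=p_u$ and to $f=p_{j_1}^{\nu_1}\cdots p_{j_k}^{\nu_k}$. For the last assertion, pass to the limit in $\sum_{|u|=r}p_u^{(n)}(x)=1$. ∎

This completes the proof of the corrected theorem; the rest of the section is supplementary. When $n_0=1$ we can dispense with Lemma 2.2 and with the choice of $M$, and obtain an explicit constant. A similar infinite product appears in the coupling estimates of [2] and [3].

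**Theorem 2.3.** *Assume* (A), *and* (B) *with $n_0=1$. For $f\in\mathcal S$,*

$$\sum_{n=0}^\infty V_0(T^nf)\le\frac1\delta\prod_{m=1}^\infty\Big(1+\frac{\gamma_m}\delta\Big)\sum_{m=0}^\infty V_m(f).$$

*Proof.* Let $g\in\mathcal S$ and $x\sim_m y$. As in a maximal coupling, put $a_i=\min(p_i(x),p_i(y))$ and $t=1-\sum_i a_i$. Then $a_{j_0}\ge\delta$ and $t\le\gamma_m$. Removing the common weights $a_i$ leaves mass $t$ on each side, so

$$\begin{aligned}Tg(x)-Tg(y)&\le\sum_ia_i[g(i+x)-g(i+y)]+tV_0(g)\\&\le(1-t)V_m(g)-\delta[V_m(g)-V_{m+1}(g)]+tV_0(g).\end{aligned}$$

With $d_m=V_0(g)-V_m(g)\ge0$ and $b_m=\prod_{k\ge m}(1+\gamma_k/\delta)$, this yields

$$b_{m+1}\,[V_m(Tg)-V_m(g)]\le\delta\,(b_md_m-b_{m+1}d_{m+1}).$$

Sum over $m$, noting that $d_0=0$ and $b_md_m\to V_0(g)$. For $\Psi(g)=\sum_m b_{m+1}V_m(g)$ we get

$$\delta V_0(g)\le\Psi(g)-\Psi(Tg).$$

Summing over $g=T^nf$ gives $\delta\sum_nV_0(T^nf)\le\Psi(f)\le b_1\sum_mV_m(f)$. ∎

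We show next that assuming (C) loses nothing.

**Theorem 2.4.** *Assume* (B), *and suppose that for every word $u$ the functions $p_u^{(n)}$ converge uniformly to a constant $\pi_u$. Then* (C) *holds.*

*Proof.* Given $M$, choose an integer $L\ge M/\delta$, and let $N(u)$ be the number of occurrences of $j_0$ in $u$. For $t\ge n_0$ we have $p_{j_0}^{(t)}=T^{t-n_0}p_{j_0}^{(n_0)}\ge\delta$. So for $n\ge n_0$,

$$\sum_{|u|=L}N(u)\,p_u^{(n)}(x)=\sum_{t=n}^{n+L-1}p_{j_0}^{(t)}(x)\ge L\delta\ge M.$$

Letting $n\to\infty$, we find a word $w$ with $N(w)\ge M$ and $\pi_w>0$. By uniform convergence, $p_w^{(n_1)}\ge\pi_w/2$ for large $n_1$. ∎

**Remark.** Conditions (A) and (B) alone do not suffice. Iosifescu showed this with a second-order Markov chain [9], and here is an example of that kind. Take $I=\{0,1,2\}$, $j_0=0$, and words as histories. After a state $a\in\{1,2\}$ comes $a$ or $0$, each with probability $1/2$. After $0$ comes $2$ if the state before the $0$ was $2$. In all remaining cases the next state is $1$.

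Then $V_m(p_i)=0$ for $m\ge2$, and $p_0^{(2)}\ge1/4$, so (A) and (B) hold. But for all $n$ we have $p_2^{(n)}(x)=0$ when $x=(1)$, while $p_2^{(n)}(x)\ge1/2$ when $x=(2)$.

## 3. Description of the Learning Models.

There are $s\ge1$ subjects, each with finitely many possible responses and reinforcements. On trial $n$ the vector $A_n$ of responses is followed by the vector $E_n$ of reinforcements. Let $q_n^{(h)}$ be the probability vector of subject $h$'s response on trial $n$, given the earlier trials, and put $q_n=(q_n^{(1)},\dots,q_n^{(s)})$. We use two axioms.

**Independence.** *Given the earlier trials, $A_n=j$ has probability $Q_j(q_n)$, where $Q_j(q)=\prod_hq^{(h)}(j^{(h)})$.*

**Linearity.** *If $E_n=k$, then $q_{n+1}=L_kq_n$, where*

$$(L_kq)^{(h)}=\big(1-\theta^{(h)}_{k^{(h)}}\big)\,q^{(h)}+\theta^{(h)}_{k^{(h)}}\,\lambda^{(h)}_{k^{(h)}} .$$

*Here each $\theta$ lies in $[0,1]$ and each $\lambda$ is a probability vector.*

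These are Axioms I and M of [8]. For $s=1$ they reduce to Axiom L.

The reinforcement schedule has *past dependence of length $m^*$* if, for $n>m^*$, the probability of $E_n=k$ given all that precedes it is a fixed function $\sigma_k(z_n)$ of the record

$$z_n=(A_n,E_{n-1},A_{n-1},\dots,E_{n-m^*},A_{n-m^*}).$$

Such a model is a chain in the sense of Section 2. Following [8], we take as states the pairs $(j,k)$, where $k$ is a reinforcement vector and $j$ is the next response vector. As histories we take the pairs $(q,z)$, and we set

$$p_{(j,k)}(q,z)=\sigma_k(z)\,Q_j(L_kq),\qquad (j,k)+(q,z)=(L_kq,z'). \tag{3.1}$$

Here $z'$ is formed by writing $j,k$ in front of $z$ and deleting the last two entries. The set $X$ may consist of all pairs $(q,z)$. It may also be any subset which is closed under these maps and contains the possible values of $(q_{m^*+1},z_{m^*+1})$ for the initial conditions being compared. In either case, for $n>m^*$,

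$$\mathbf E\,f(q_n,z_n)=\mathbf E\,(T^{\,n-m^*-1}f)(q_{m^*+1},z_{m^*+1}). \tag{3.2}$$

The moments studied in [8] are $\mathbf E\,[q_n^{(h)}(j)^\nu]$ and $\mathbf E\,[Q_j(q_n)^\nu]$. Both are expectations of polynomials in $q_n$.

## 4. Limit Theorems for the Learning Models.

Given a reinforcement vector $k^*$, choose a response vector $j^*$ with $\lambda^{(h)}_{k^{*(h)}}(j^{*(h)})>0$ for all $h$, and take $j_0=(j^*,k^*)$.

**Theorem 4.1.** *Let a linear model with $s\ge1$ subjects have a schedule with past dependence of length $m^*$. Suppose that for some $k^*$:*

(i) *$\theta^{(h)}_{k^{*(h)}}>0$ for every $h$;*

(ii) *there are $m_0\ge0$ and $\delta^*>0$ such that, from every history in $X$, the probability that $k^*$ is given $m_0$ trials later is at least $\delta^*$;*

(iii) *if $m_0>0$, the chain* (3.1) *satisfies* (C).

*Then for every polynomial $F$, the expectation $\mathbf E\,F(q_n)$ converges, with summable errors, to a limit independent of the initial response probabilities. In particular all the asymptotic moments exist and are independent of them.*

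*Proof.* By (i), $\rho=\max_h\big(1-\theta^{(h)}_{k^{*(h)}}\big)<1$. Let $x\sim_m y$ with $m>m^*$. The common word has more than $m^*$ terms, so $x$ and $y$ have the same record $z$. No $L_k$ enlarges the difference between two values of a coordinate of $q$, and $L_{k^*}$ multiplies it by at most $\rho$. Hence the $q$-coordinates of $x$ and $y$ differ by at most $\rho^m$. Any function which is a polynomial in $q$ for each $z$ therefore has $V_m=O(\rho^m)$ and belongs to $\mathcal S$. This covers $F$ and every $p_{(j,k)}$, so (A) holds.

Next, for all $q$,

$$Q_{j^*}(L_{k^*}q)\ge\beta=\prod_h\theta^{(h)}_{k^{*(h)}}\,\lambda^{(h)}_{k^{*(h)}}(j^{*(h)})>0.$$

So (ii) gives (B) with $n_0=m_0+1$ and $\delta=\beta\delta^*$. Condition (C) is automatic if $m_0=0$, and is (iii) otherwise. The result now follows from Theorem 2.1 and (3.2). ∎

For $m_0=0$, hypothesis (ii) says that $\sigma_{k^*}(z)\ge\delta^*$ for every record. This is condition (4.5) of [8], which covers the lagged and double contingent schedules treated there. In this case Theorem 2.3 may be used in place of Theorem 2.1.

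For $m_0>0$, hypotheses (i) and (ii) correspond to those of Theorems 4.1 and 4.2 of [8], and (iii) is the repair. By Theorem 2.4 it is necessary for the joint probabilities of the chain (3.1) to converge uniformly to constants.

Without (iii) even the first moments can depend on the initial condition. Take one subject with responses $1,2$ and reinforcements $0,1,2$. Let all $\theta_k=1$, and let $\lambda_0=(\frac12,\frac12)$, $\lambda_1=(1,0)$, $\lambda_2=(0,1)$. Put $E_1=A_1$, and let the later reinforcements follow the second-order chain in the Remark of Section 2. Then (i) and (ii) hold with $k^*=0$, $m^*=m_0=2$ and $\delta^*=1/4$. Yet for every $n$, $P(A_n=1)$ is at least $3/4$ if $A_1=1$ surely, and at most $1/4$ if $A_1=2$ surely.

The two corollaries drawn in [8] also follow.

**Corollary 1.** *Under the hypotheses of Theorem 4.1, $P(A_{n+1}=j_1,\dots,A_{n+r}=j_r)$ converges as $n\to\infty$, and the limit is independent of the initial response probabilities.*

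*Proof.* For $n>m^*$ this probability is $\mathbf E\,f(q_n,z_n)$, where $f$ is a finite sum of functions $p_u$. Apply Theorem 2.1 and (3.2). ∎

**Corollary 2.** *Under the hypotheses of Theorem 4.1, the distribution of $q_n$ converges weakly, and the limit is independent of the distribution of $q_1$.*

*Proof.* The vectors $q_n$ lie in a compact set, on which the polynomials are uniformly dense among the continuous functions. So $\mathbf E\,F(q_n)$ has a limit independent of the initial distribution for every continuous $F$. ∎
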